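# The Worst-Case Variation of Prototype-Aligned Hyperspherical Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperspherical methods for out-of-distribution (OOD) generalization pull each embedding toward a class prototype, so that a class looks alike in every environment. The main theorem for HYPO (Bai et al., 2024) bounds the remaining intra-class variation by $O(\epsilon^{1/3}+R^{1/3}+(\ln(2/\delta)/N)^{1/6})$. Here $\epsilon$ is the training misalignment, $R$ is a Rademacher complexity, and $N$ is the sample size. We determine the best possible bound under the same hypotheses, including its leading constants. With $m$ class–environment pairs, put $t=m(\epsilon+2R)$ and $s=m\ln(1/\delta)/N$. For $\delta\le1/2$, the worst-case variation is

$$(1+o(1))\Big(s+\sqrt{s^2+t(4-t)}\Big)\qquad\text{as }s\to0,$$

uniformly in $t\in[0,2]$ and in the dimension. The exponents $(\frac13,\frac13,\frac16)$ thus become $(\frac12,\frac12,1)$, and none can be raised. When the complexity also ranges over the prototypes, which covers prototypes learned from data, the optimal exponents are $(\frac12,1,1)$. For complexity of order $N^{-1/2}$, this reduces the statistical error from $N^{-1/12}$ to $N^{-1/2}$. We also replace the alignment hypothesis by a condition on the training loss.

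## 1 Introduction

A classifier trained in a few environments is often used in others, and its features should then depend on the label much more than on the environment. Ye et al. (2021) quantify this requirement by the *intra-class variation*: the largest distance between the feature distributions of one class in two environments. Under a learnability assumption, they bound the OOD error by a function of this quantity.

Bai et al. (2024) connect variation to an algorithm. Their method, HYPO, places embeddings on the unit sphere and draws them toward class prototypes. Their Theorem 6.1 shows that alignment on the training set forces small variation in the population. The bound decays slowly and comes with no matching lower bound. This leaves the following question.

> **Question.** Exactly how much variation can remain once the training embeddings are aligned with their prototypes?

**An asymptotically exact bound.** We prove upper and lower bounds whose ratio tends to one as the sample size per class and environment grows relative to $\ln(1/\delta)$ (Theorems 4.1 and 4.2). The upper bound needs no assumption beyond those of Bai et al. and uses the same complexity measure. Its confidence term has order $1/N$.

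**Guarantees for learned prototypes.** HYPO computes its prototypes from the sample and minimizes a softmax loss. Theorem 4.3 holds for all prototypes at once. It is linear in the corresponding complexity and optimal up to a universal constant. Corollary 4.4 states it in terms of the loss, for any number of classes and any temperature.

## 2 Problem Setup

There are $C\ge2$ classes and a set $\mathcal E_{\rm avail}$ of $E\ge2$ training environments. We observe $N$ i.i.d. triples $(\mathbf x_i,y_i,e_i)$ with law $P$. A *cell* is a pair $(y,e)$, and $\mathbb E_{y,e}$ denotes expectation conditional on it. We assume that every cell has probability at least $1/m$. Bai et al. treat the *balanced* case, in which all cells are equally likely and $m=CE$.

Let $\mathcal H$ be a class of encoders $h:\mathcal X\to\mathcal S^{d-1}$, where $d\ge2$. Norms of vectors are Euclidean, and $\mathcal W_1$ is the Wasserstein-1 distance. To avoid measurability issues, we assume that each function class has a countable subclass of which every member is a pointwise sequential limit.

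**Definition 2.1 (Intra-class variation; Ye et al., 2021; Bai et al., 2024).**

$$\mathcal V^{\rm sup}(h)=\sup_{\beta\in\mathcal S^{d-1}}\ \max_{y}\ \max_{e,e'\in\mathcal E_{\rm avail}}\mathcal W_1\big(P(\beta^\top h\mid y,e),\,P(\beta^\top h\mid y,e')\big).$$

This quantity never exceeds $2$.

**Definition 2.2 (Alignment).** A *model* $(h,\boldsymbol\mu)$ consists of an encoder and unit prototypes $\boldsymbol\mu=(\mu_1,\dots,\mu_C)$. It is *$\epsilon$-aligned* if $\frac1N\sum_i\mu_{y_i}^\top h(\mathbf x_i)\ge1-\epsilon$.

**Definition 2.3 (Complexity).** For a set $\mathcal M$ of models and independent Rademacher signs $\sigma_i$, let

$$\mathcal R(\mathcal M)=\mathbb E\sup_{(h,\boldsymbol\mu)\in\mathcal M}\frac1N\sum_{i=1}^N\sigma_i\,\mu_{y_i}^\top h(\mathbf x_i).$$

For $\mathcal M=\mathcal H\times\{\boldsymbol\mu\}$, this is the complexity used by Bai et al.

## 3 Motivation of the Analysis

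We first recall the result to be improved, with the dependence on $m$ that its proof gives.

**Theorem 3.1 (Bai et al., 2024, Theorem 6.1).** *In the balanced case, fix $\boldsymbol\mu$ and let $R=\mathcal R(\mathcal H\times\{\boldsymbol\mu\})$. With probability at least $1-\delta$, every $\epsilon$-aligned model satisfies*

$$\mathcal V^{\rm sup}(h)\le O\Big(m^{1/3}\Big[\epsilon^{1/3}+R^{1/3}+\big(\ln(2/\delta)/N\big)^{1/6}\Big]\Big).$$

**Remarks.** The proof first bounds the population mean of the misalignment $u=1-\mu_y^\top h(\mathbf x)$, and then converts that mean into a distance. Since $\|h(\mathbf x)-\mu_y\|=\sqrt{2u}$, Jensen's inequality improves the conversion from a cube root to a square root. That step is elementary, but it does not reach the right answer.

The reason is that variation has two sources. Many points may move a short way from the prototype, or a few points that the sample missed may move a long way. A missed fraction $s$ of a cell produces variation of order $s$, whereas a bound through the mean of $u$ charges $\sqrt s$ for it.

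We therefore control the mean of the saturating function $u/(1+\lambda u)$, which distinguishes the two sources. The sources also favor different projection directions $\beta$. To obtain exact constants, we show that one value of $\lambda$ serves all directions simultaneously.

## 4 How Much Variation Does Alignment Permit?

Throughout, let

$$t=m(\epsilon+2R),\qquad s=\frac{m\ln(1/\delta)}N,\qquad \Psi(t)=\begin{cases}\sqrt{t(4-t)},&0\le t\le2,\\ 2,&t>2,\end{cases}$$

and define

$$B(t,s)=s+\sqrt{s^2+\Psi(t)^2}.$$

**Theorem 4.1 (Variation upper bound).** *Fix $\epsilon\ge0$, $\delta\in(0,1)$ and a set of models with $\mathcal R(\mathcal M)\le R$. With probability at least $1-\delta$, every $\epsilon$-aligned $(h,\boldsymbol\mu)\in\mathcal M$ satisfies*

$$\mathcal V^{\rm sup}(h)\le(1+4\sqrt s)\,B(t,s).$$

**Theorem 4.2 (Matching lower bound).** *Fix $C,E,d\ge2$, any prototypes $\boldsymbol\mu$, and any $\epsilon,R\ge0$. Let $m=CE$, $\delta\le1/2$ and $s\le1/10$. There are a balanced distribution and a class with $\mathcal R(\mathcal H\times\{\boldsymbol\mu\})\le R$ such that, with probability greater than $\delta$,*

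$$\sup\big\{\mathcal V^{\rm sup}(h):h\in\mathcal H,\ (h,\boldsymbol\mu)\text{ is }\epsilon\text{-aligned}\big\}\ \ge\ \Big(1-2\sqrt{s\ln(1/s)}\Big)B(t,s).$$

**Implications.** The two theorems identify the best guarantee under the hypotheses of Theorem 3.1 as $(1+o(1))B(t,s)$. The relative error depends on $s$ alone. Since $B(t,s)\le2\sqrt t+2s$ and $\mathcal V^{\rm sup}\le2$, we obtain

$$\mathcal V^{\rm sup}(h)\le O\Big(\sqrt{m\epsilon}+\sqrt{mR}+\frac{m\ln(1/\delta)}N\Big)$$

with a universal constant. Each term is necessary even when the other two are negligible, and so is its dependence on $m$.

**Learned prototypes.** The uniform convergence step behind Theorem 3.1 treats the prototypes as fixed, whereas HYPO estimates them from the sample. The direct way to cover this is to use

$$\bar R=\mathcal R\big(\mathcal H\times(\mathcal S^{d-1})^C\big).$$

Theorem 4.1 applies with $R=\bar R$, but more is true. The quantity $\bar R$ also detects movement tangent to the sphere at $\mu_y$, which $\mu_y^\top h$ detects only to second order. This removes the square root from the complexity term.

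We state the result with two finer quantities. The first is the largest directional scatter of a class,

$$\Lambda(h,\boldsymbol\mu)=\max_y\Big\|\frac1N\sum_{i:y_i=y}(h(\mathbf x_i)-\mu_y)(h(\mathbf x_i)-\mu_y)^\top\Big\|_{\rm op}.$$

Taking traces shows that $\Lambda\le2\epsilon$ for an $\epsilon$-aligned model. The second is the complexity within a cell,

$$\rho=\frac mN\,\mathbb E\max_{y,e}\ \sup_{h\in\mathcal H,\ \beta\in\mathcal S^{d-1},\ |a|\le1}\ \sum_{i:(y_i,e_i)=(y,e)}\sigma_i\big(\beta^\top h(\mathbf x_i)-a\big).$$

**Theorem 4.3 (Variation with learned prototypes).**

*(a) With probability at least $1-\delta$, for all $h\in\mathcal H$ and all prototypes $\boldsymbol\mu$,*

$$\mathcal V^{\rm sup}(h)\le2\sqrt{m\Lambda(h,\boldsymbol\mu)}+16(\rho+s).$$

*Moreover, $\rho\le4m\bar R$. On the same event, for every $\epsilon\ge0$, each $\epsilon$-aligned model therefore satisfies*

$$\mathcal V^{\rm sup}(h)\le2\sqrt{2m\epsilon}+64\,m\bar R+16s.$$

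*(b) In the setting of Theorem 4.2, let $r\ge2\sqrt{C/N}$. There are a balanced distribution and a class with $\bar R\le r$ such that, with probability greater than $\delta$, some $\epsilon$-aligned model has*

$$\mathcal V^{\rm sup}(h)\ge c_0\min\{1,\sqrt{m\epsilon}+mr+s\},$$

*where $c_0>0$ is universal.*

The table compares the bounds for fixed $m$ and $\delta$. The last column gives the total statistical error when the complexity is $O(N^{-1/2})$.

| Result | Alignment | Complexity | Confidence | Statistical error |
|---|---|---|---|---|
| Bai et al. (2024) | $\epsilon^{1/3}$ | $R^{1/3}$ | $N^{-1/6}$ | $N^{-1/12}$ |
| Theorem 4.1 | $\epsilon^{1/2}$ | $R^{1/2}$ | $N^{-1}$ | $N^{-1/4}$ |
| Theorem 4.3 | $\epsilon^{1/2}$ | $\bar R$ | $N^{-1}$ | $N^{-1/2}$ |

**From the loss to low variation.** At temperature $\tau>0$, the variation loss of HYPO is

$$\mathcal L_{\rm var}=\frac1N\sum_i\ell_{y_i}(h(\mathbf x_i)),\qquad \ell_y(\mathbf z)=\ln\sum_{j=1}^C\exp\big((\mu_j-\mu_y)^\top\mathbf z/\tau\big).$$

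For given prototypes, minimizing this loss need not make $\epsilon$ small. With two orthogonal prototypes, $\ell_1$ is minimized on the sphere at $(\mu_1-\mu_2)/\sqrt2$, where the misalignment is $1-1/\sqrt2$. The loss nevertheless controls the variation.

**Corollary 4.4 (Variation from the training loss).** *For prototypes that are not all equal, let $\nu_y$ minimize $\ell_y$ over the closed unit ball. Put*

$$\kappa=\min_y\|\nabla\ell_y(\nu_y)\|,\qquad\Delta=\mathcal L_{\rm var}-\frac1N\sum_i\ell_{y_i}(\nu_{y_i}).$$

*Then each $\nu_y$ is a unit vector and $\kappa>0$. With probability at least $1-\delta$, for all $h\in\mathcal H$, all such prototypes and all $\tau>0$,*

$$\mathcal V^{\rm sup}(h)\le2\sqrt{2m\Delta/\kappa}+16(\rho+s).$$

Both $\Delta$ and $\kappa$ can be computed from the trained model by solving $C$ convex programs. At low temperature $\kappa$ can be exponentially small, and the excess loss $\Delta$ must then be correspondingly small.

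The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 Related Works

**Theory for OOD generalization.** The closest work is Bai et al. (2024). We keep their setting, their reduction from the pooled distribution to cells, and their idea of comparing two environments through the prototype. Yeom et al. (2026) bound a class-conditional Wasserstein mismatch by an alignment loss, with additive terms for the scatter and the diameter of the feature space. Lampel et al. (2026) control a related transfer gap through the square root of a population prototype loss. Wang et al. (2026) give Rademacher bounds for environments drawn from a meta-distribution. We know of no earlier determination of the optimal finite-sample variation bound.

**Neural collapse.** Galanti et al. (2022) show that small within-class variance carries over from the training set to new samples. Lu and Steinerberger (2020) and Yaras et al. (2022) study minimizers of cross-entropy on the sphere, and Pan and Cao (2023) derive approximate collapse from near-optimal loss. Corollary 4.4 is in the same spirit, but does not require the prototypes to be near a simplex.

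**Uniform deviation bounds.** Faster rates at small empirical error are a classical theme (Bartlett et al., 2005; Srebro et al., 2010). Our use of first moments in Theorem 4.3 is related to the square-root Lipschitz viewpoint of Zhou et al. (2023). Lemma A.1 is a tool, which we prove in full because its constants matter here. It uses the exponential compensation familiar from Catoni (2007), and it has a Gaussian counterpart in the Tsirelson–Vitale inequality (Vitale, 1996). Its coordinatewise induction follows the tradition of Talagrand (1995) and Samson (2007). Eshima et al. (2026) give related one-sided Rademacher bounds for nonnegative losses.

## 6 Conclusion

We determined, with asymptotically exact constants, how much intra-class variation is compatible with prototype alignment. We also found the optimal order for learned prototypes and derived a bound from the training loss. Like the theorem they improve, these results concern Wasserstein variation across the training environments. Conclusions about unseen environments need a further assumption. The error bounds of Ye et al. (2021) provide such a step for total variation, and we do not strengthen that step here.

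## A Theoretical Analysis

**Notations.** Write $X_i=(\mathbf x_i,y_i,e_i)$, and let $Pf$ and $P_Nf$ be the population and sample means of $f$. Put

$$\mathcal R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(X_i),\qquad L=\ln(1/\delta),\qquad\varphi_\lambda(u)=\frac u{1+\lambda u}.$$

For $\lambda>0$, the function $\varphi_\lambda$ is increasing and subadditive on $[0,\infty)$.

The proof of Theorem 4.1 uses one probabilistic lemma and two geometric ones.

**Lemma A.1.** *Let $\mathcal F$ be a uniformly bounded class of nonnegative functions, and fix $\lambda>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$P\varphi_\lambda(f)\le P_Nf+2\mathcal R_N(\mathcal F)+\frac L{\lambda N}.$$

*Proof.* It suffices to show

$$\mathbb E\exp\Big(N\sup_{f\in\mathcal F}\big[P(1-e^{-f})-P_Nf\big]\Big)\le\exp\big(2N\mathcal R_N(\mathcal F)\big).\tag{1}$$

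Indeed, we may then apply (1) to $\lambda\mathcal F$, use Markov's inequality, and note that $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. By monotone convergence, we may assume that $\mathcal F$ is finite.

*One observation.* Call $\Phi:\mathbb R^{\mathcal F}\to\mathbb R$ *admissible* if it is convex, is nondecreasing in each coordinate, and satisfies $\Phi(a+r\mathbf 1)=\Phi(a)+r$ for all real $r$. Let $U$ be a bounded random vector with nonnegative coordinates, and put $b=\mathbb E(1-e^{-U})$ coordinatewise. We claim that, for admissible $\Phi$ and an independent sign $\sigma$,

$$\ln\mathbb E\,e^{\Phi(a+b-U)}\le\mathbb E\,\Phi(a+2\sigma U).\tag{2}$$

Set $M=\Phi(a+b)$ and $w=\exp(\Phi(a+b-U)-M)\in(0,1]$. The left side of (2) equals $M+\ln\mathbb Ew$, which is at most $M+\mathbb Ew-1$.

Given $U$, let $J$ be Bernoulli with mean $w$, and set $\xi=JU$. Then

$$\mathbb E\,\Phi(a+b-\xi)=M+\mathbb E[w\ln w].$$

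The tangent to the concave function $1-e^{-x}$ at $x=-\ln w$ gives $1-e^{-x}\le wx+1-w+w\ln w$. Hence, coordinatewise,

$$b\le\mathbb E\xi+\mathbb E[1-w+w\ln w]\,\mathbf 1.$$

By admissibility, the last two displays imply

$$M+\mathbb Ew-1\le\mathbb E\,\Phi(a+\mathbb E\xi-\xi).$$

Let $\xi'$ be an independent copy of $\xi$. Convexity gives

$$\mathbb E\,\Phi(a+\mathbb E\xi-\xi)\le\mathbb E\,\Phi(a+\xi'-\xi)\le\tfrac12\mathbb E\,\Phi(a+2\xi')+\tfrac12\mathbb E\,\Phi(a-2\xi)=\mathbb E\,\Phi(a+2\sigma JU).$$

Since $\Phi(a)\le\mathbb E_\sigma\Phi(a+2\sigma U)$, replacing $J$ by $1$ cannot decrease the last expectation. This proves (2).

*Induction.* Let $U_i=(f(X_i))_{f\in\mathcal F}$, $b=\mathbb E(1-e^{-U_1})$ and $S_k=\sum_{i\le k}(b-U_i)$. The functions

$$\Phi_k(a)=\mathbb E\max_f\Big[a_f+2\sum_{i>k}\sigma_if(X_i)\Big],\qquad0\le k\le N,$$

are admissible. Applying (2) conditionally on $X_1,\dots,X_{k-1}$ gives $\mathbb Ee^{\Phi_k(S_k)}\le\mathbb Ee^{\Phi_{k-1}(S_{k-1})}$. Thus $\mathbb Ee^{\Phi_N(S_N)}\le e^{\Phi_0(0)}$, which is (1). ∎

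**Lemma A.2.** *Let $\mathbf z,\mu,\beta$ be unit vectors, $u=1-\mu^\top\mathbf z$ and $b=|\beta^\top\mu|$. For every $\lambda>0$,*

$$|\beta^\top(\mathbf z-\mu)|\le\frac{1-b}{2\lambda}+(1+b)\Big(\lambda+\frac12\Big)\varphi_\lambda(u).$$

*Proof.* Splitting into components parallel and orthogonal to $\mu$ gives

$$|\beta^\top(\mathbf z-\mu)|\le bu+\sqrt{(1-b^2)\,u(2-u)}.$$

Put $r=u+1/\lambda$. By the AM–GM inequality, the square root is at most

$$\frac{(1-b)r}2+\frac{(1+b)u(2-u)}{2r}.$$

Adding $bu=\frac12(1+b)u-\frac12(1-b)u$ yields

$$\frac{1-b}{2\lambda}+(1+b)\frac{u(2+1/\lambda)}{2(u+1/\lambda)},$$

which is the stated bound. ∎

**Lemma A.3.** *Let $0<t<2$, and put $D_0=\Psi(t)$, $c=2t/D_0$ and $k=(2-t)/D_0$, so that $c+kt=D_0$. Let $A\ge2+2D_0$ and $\lambda=k/A$. For unit vectors $\mathbf z,\mathbf z',\mu$, with $u=1-\mu^\top\mathbf z$ and $u'=1-\mu^\top\mathbf z'$,*

$$\|\mathbf z-\mathbf z'\|\le c+\frac{5D_0^2}{4A}+k\big(\varphi_\lambda(u)+\varphi_\lambda(u')\big).$$

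*Proof.* Let $w=\min\{2,u+u'\}$ and $D=\Psi(w)$. We have $\|\mathbf z+\mathbf z'\|\ge2-w$, so

$$\|\mathbf z-\mathbf z'\|^2\le4-(2-w)^2=D^2.$$

Also $\varphi_\lambda(w)\le\varphi_\lambda(u)+\varphi_\lambda(u')$. With $p=D-c$, it therefore suffices to show that $p-k\varphi_\lambda(w)\le5D_0^2/(4A)$. We may assume $p>0$.

Put $q=kw-p$. The identities $D^2+w^2=4w$ and $D_0^2+t^2=4t$ give

$$2D_0q=(D-D_0)^2+(w-t)^2.$$

In particular, $q\ge0$. Since $c\ge D_0/2$, we have both $p\le2-D_0/2$ and $p\le(D-D_0)+D_0/2$. The second bound gives

$$p^2\le\tfrac54(D-D_0)^2+\tfrac54D_0^2\le\tfrac52D_0q+\tfrac54D_0^2.$$

Using the first bound,

$$pkw=p^2+pq\le(2+2D_0)q+\tfrac54D_0^2\le Aq+\tfrac54D_0^2.$$

Consequently,

$$p-k\varphi_\lambda(w)=\frac{pkw-Aq}{A(1+\lambda w)}\le\frac{5D_0^2}{4A}.\qquad∎$$

**Remark.** Lemma A.2 keeps track of the projection direction, which matters when the two sources of variation are comparable. Lemma A.3 keeps track of the curvature of the sphere, which matters when $t$ is not small.

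**Proof of Theorem 4.1.** If $s\ge1$ or $t\ge2$, then $B(t,s)\ge2$ and there is nothing to prove. Assume $s<1$ and $t<2$.

By symmetry of the signs, the class of functions $u=1-\mu_y^\top h(\mathbf x)$ has Rademacher complexity $\mathcal R(\mathcal M)\le R$. Apply Lemma A.1 to it, with a value of $\lambda$ chosen below from $t$ and $s$ alone. Each cell has probability at least $1/m$, and $\varphi_\lambda\ge0$. So, with probability at least $1-\delta$, for all $\epsilon$-aligned models, all $y$ and all $e\ne e'$,

$$\mathbb E_{y,e}\varphi_\lambda(u)+\mathbb E_{y,e'}\varphi_\lambda(u)\le mP\varphi_\lambda(u)\le t+s/\lambda.\tag{3}$$

Fix such a model, two such cells and a unit vector $\beta$. Let $\mathbf z,\mathbf z'$ be independent embeddings drawn from the two cells. The Wasserstein distance $W$ between their projections is at most $\mathbb E|\beta^\top(\mathbf z-\mathbf z')|$.

*Case 1: $\Psi(t)\le\sqrt s$.* Put $B_0=s+\sqrt{s^2+4t}$ and $\lambda=2/B_0$. Since $B_0^2=2sB_0+4t$, we have $\lambda t+s=1/\lambda$. With $b=|\beta^\top\mu_y|$, the triangle inequality, Lemma A.2 and (3) give

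$$W\le\frac{1-b}\lambda+(1+b)\Big(1+\frac1{2\lambda}\Big)(\lambda t+s)\le\frac2\lambda\Big(1+\frac1{2\lambda}\Big)=B_0\Big(1+\frac{B_0}4\Big).$$

Here $2t\le\Psi(t)^2\le s$. It follows that $B_0\le3\sqrt s$ and that

$$B_0\le(1-t/4)^{-1/2}B(t,s)\le(1+s/8)B(t,s).$$

Therefore $W\le(1+s/8)(1+\frac34\sqrt s)B(t,s)\le(1+\sqrt s)B(t,s)$.

*Case 2: $D_0=\Psi(t)>\sqrt s$.* Use Lemma A.3 with $A=2+2D_0/\sqrt s$ and $\lambda=k/A$. By (3),

$$W\le c+\frac{5D_0^2}{4A}+k\Big(t+\frac s\lambda\Big)=D_0+\frac{5D_0^2}{4A}+As\le(1+3\sqrt s)D_0+2s.$$

Since $s\le\sqrt s\,D_0$ and $D_0+s\le B(t,s)$, this is at most $(1+4\sqrt s)B(t,s)$.

Taking the supremum over $\beta,y,e,e'$ completes the proof. ∎

### A.1 Extension: Learned Prototypes and the Training Loss

We use two standard facts.

- *Contraction* (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Composing a class with a fixed 1-Lipschitz function does not increase $\mathcal R_N$.
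- *Lévy's inequality* (Ledoux and Talagrand, 1991, Proposition 2.3, integrated). Independent symmetric random vectors $T_j$ in a Banach space satisfy $\mathbb E\max_j\|T_j\|\le2\,\mathbb E\|\sum_jT_j\|$.

**Proof of Theorem 4.3(a).** Let $\mathbf 1_{y,e}$ be the indicator of a cell. Let $\mathcal F$ consist of the functions $\mathbf 1_{y,e}\,(\beta^\top h-a)_+$, over all cells, $h\in\mathcal H$, unit $\beta$ and $|a|\le1$. These take values in $[0,2]$, and contraction gives $m\mathcal R_N(\mathcal F)\le\rho$.

On $[0,2]$ we have $\varphi_{1/2}(x)\ge x/2$. Lemma A.1 thus shows that, with probability at least $1-\delta$,

$$mPf\le2mP_Nf+4(\rho+s)\qquad\text{for all }f\in\mathcal F.\tag{4}$$

On this event, fix $h,\boldsymbol\mu,\beta,y$ and $\eta>0$, and write $\xi=\beta^\top(h-\mu_y)$. Both functions $\mathbf 1_{y,e}(\pm\xi-\eta)_+$ belong to $\mathcal F$. Indeed, their offsets are at least $-1$, and an offset above $1$ gives the zero function, as does $a=1$.

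Apply (4) to both functions and use $(|\xi|-\eta)_+\le\xi^2/(4\eta)$. This gives

$$\mathbb E_{y,e}|\xi|\le\eta+mP\big[\mathbf 1_{y,e}(|\xi|-\eta)_+\big]\le\eta+\frac m{2\eta}P_N[\mathbf 1_{y,e}\xi^2]+8(\rho+s).$$

For $e\ne e'$, the Wasserstein distance between the two projected distributions is at most

$$\mathbb E_{y,e}|\xi|+\mathbb E_{y,e'}|\xi|\le2\eta+\frac{m\Lambda(h,\boldsymbol\mu)}{2\eta}+16(\rho+s).$$

Taking the infimum over $\eta$ proves the first assertion.

It remains to bound $\rho$. Choosing all prototypes equal in the definition of $\bar R$ gives

$$N\bar R\ge\mathbb E\sup_h\Big\|\sum_i\sigma_ih(\mathbf x_i)\Big\|.$$

Conditionally on the sample, the signed sums over different cells are independent and symmetric. By Lévy's inequality in the norm $\sup_h\|\cdot\|$, the terms $\beta^\top h$ contribute at most $2N\bar R$ to $N\rho/m$. The offsets contribute at most

$$\mathbb E\max_{y,e}\Big|\sum_{i:(y_i,e_i)=(y,e)}\sigma_i\Big|\le\sqrt N,$$

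as one sees by bounding the maximum by the Euclidean norm.

For a single encoder, $T=\sum_i\sigma_ih(\mathbf x_i)$ satisfies $\mathbb E\|T\|^2=N$ and $\mathbb E\|T\|^4\le3N^2$. Hölder's inequality then gives $N\bar R\ge\mathbb E\|T\|\ge\sqrt{N/3}$. Hence $\rho\le(2+\sqrt3)m\bar R\le4m\bar R$. ∎

**Proof of Corollary 4.4.** The function $\ell_y$ is convex. With $p_j(\mathbf z)>0$ denoting the softmax probabilities,

$$\mu_y^\top\nabla\ell_y(\mathbf z)=\frac1\tau\sum_jp_j(\mathbf z)\,(\mu_y^\top\mu_j-1)<0.$$

The gradient therefore never vanishes. So $\nu_y$ lies on the sphere, and first-order optimality gives $\nabla\ell_y(\nu_y)=-\kappa_y\nu_y$ with $\kappa_y>0$. By convexity, every unit vector $\mathbf z$ satisfies

$$\ell_y(\mathbf z)-\ell_y(\nu_y)\ge\kappa_y(1-\nu_y^\top\mathbf z)\ge\kappa(1-\nu_y^\top\mathbf z).$$

Averaging over the sample shows that $(h,\boldsymbol\nu)$ is $(\Delta/\kappa)$-aligned. Now apply Theorem 4.3(a), whose event does not depend on the prototypes. ∎

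## B Tightness of the Bounds

Both lower bounds come from one construction. It rotates two cells in opposite directions, and it sends a small region that the sample may miss far from the prototype.

**Construction.** Put $\gamma=2\sqrt{s\ln(1/s)}$ and $p=(1-\gamma)s$. Since $s\le1/10$, we have $4s<\gamma<0.96$.

Let $(y,e)$ be uniform, let $\omega$ be independent and uniform on $[0,1]$, and set $\mathbf x=(y,e,\omega)$. Define the regions

$$\mathcal B=\{y=1,\ e=1,\ \omega<p\},\qquad\mathcal A=\{y=1,\ e\in\{1,2\}\}\setminus\mathcal B.$$

Choose a unit vector $v\perp\mu_1$ and write $\mathbf z(\theta)=\mu_1\cos\theta+v\sin\theta$. Define $\theta_0\in[0,\pi/2]$ by

$$1-\cos\theta_0=u_0:=\min\Big\{1,\frac{m\epsilon}{2(1+\gamma)}\Big\}.$$

Let $\theta_1\in[\theta_0,\pi/2]$ be a parameter, and put $\zeta=(1-p)\mathbf z(\theta_1)-\mathbf z(-\theta_1)$. Then

$$\|\zeta\|^2=p^2+4(1-p)\sin^2\theta_1>0.$$

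For each finite union $S\subseteq[0,1]$ of intervals with rational endpoints, define $h_S$ as follows.

- On $\mathcal B$, it equals $\zeta/\|\zeta\|$.
- On $\mathcal A$, it equals $\mathbf z(\pm\theta_0)$ if $\omega\in S$, and $\mathbf z(\pm\theta_1)$ otherwise. The sign is $+$ for $e=1$ and $-$ for $e=2$.
- Elsewhere, it equals $\mu_y$.

Let $\mathcal H$ be the countable class of these encoders.

**Lemma B.1.** *With probability greater than $\delta$,*

$$\sup\big\{\mathcal V^{\rm sup}(h_S):(h_S,\boldsymbol\mu)\text{ is }\epsilon\text{-aligned}\big\}\ge p+\sqrt{p^2+4(1-p)\sin^2\theta_1}.\tag{5}$$

*Proof.* We have $Np/m=(1-\gamma)L$ and $p/m\le s$. Using $\ln(1-x)\ge-x/(1-x)$, the sample misses $\mathcal B$ with probability

$$(1-p/m)^N\ge\delta^{(1-\gamma)/(1-s)}\ge\delta^{1-\gamma/2}\ge2^{\gamma/2}\delta\ge\frac\delta{1-\gamma/4}.$$

The last step uses $2^{-x}\le1-x/2$ on $[0,1]$.

Conditionally on this event, the number $K$ of observations in $\mathcal A$ is binomial with success probability $(2-p)/(m-p)\le2/m$. The multiplicative Chernoff bound shows that $K>2(1+\gamma)N/m$ has conditional probability at most

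$$\exp\Big(-\frac{2\gamma^2N}{3m}\Big)=s^{8L/3}\le s<\frac\gamma4.$$

Thus, with probability greater than $\delta$, the sample misses $\mathcal B$ and $K\le2(1+\gamma)N/m$.

On this event, let $S$ contain all the observed values $\omega_i$. The average training misalignment of $h_S$ is then $Ku_0/N\le\epsilon$. Such sets $S$ can have arbitrarily small measure. As the measure tends to zero,

$$\mathbb E_{1,1}h_S-\mathbb E_{1,2}h_S\longrightarrow p\,\frac\zeta{\|\zeta\|}+\zeta,$$

and this limit has norm $p+\|\zeta\|$. Finally, $\mathcal W_1$ is at least the difference of means, so $\mathcal V^{\rm sup}(h_S)\ge\|\mathbb E_{1,1}h_S-\mathbb E_{1,2}h_S\|$. ∎

**Proof of Theorem 4.2.** Choose $\theta_1$ so that $1-\cos\theta_1=u_1:=\min\{1,u_0+mR\}$. Then

$$\mu_y^\top h_S=\mu_y^\top h_\emptyset+(u_1-u_0)\,\mathbf 1_{\mathcal A}\,\mathbf 1\{\omega\in S\}.$$

The first term does not depend on $S$ and contributes zero to the complexity. The second can gain only from observations in $\mathcal A$ with $\sigma_i=1$. Hence

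$$\mathcal R(\mathcal H\times\{\boldsymbol\mu\})\le\tfrac12(u_1-u_0)P(\mathcal A)\le R.$$

Next, $2\sin\theta_1=\Psi(2u_1)$ and $2u_1\ge\min\{2,t/(1+\gamma)\}$. The function $\Psi^2$ is nondecreasing and concave, and it vanishes at zero. So $4\sin^2\theta_1\ge\Psi(t)^2/(1+\gamma)$.

Since $p\le\gamma$, we have $(1-p)/(1+\gamma)\ge(1-\gamma)^2$. The right side of (5) is therefore at least

$$(1-\gamma)s+\sqrt{(1-\gamma)^2s^2+(1-\gamma)^2\Psi(t)^2}=(1-\gamma)B(t,s).\qquad∎$$

**Proof of Theorem 4.3(b).** Choose $\theta_1=\min\{\pi/2,\theta_0+mr/4\}$. Then $\|h_S-h_\emptyset\|\le(mr/4)\mathbf 1_{\mathcal A}$ pointwise, and so

$$\bar R\le\frac1N\,\mathbb E\sum_y\Big\|\sum_{i:y_i=y}\sigma_ih_\emptyset(\mathbf x_i)\Big\|+\frac{mr}4P(\mathcal A)\le\sqrt{\frac CN}+\frac r2\le r.$$

In (5) we have $0.04s\le p\le0.1$, together with

$$\sin^2\theta_1\ge u_0\ge\min\{1,m\epsilon/4\},\qquad\sin\theta_1\ge\frac{2\theta_1}\pi\ge\min\Big\{1,\frac{mr}{2\pi}\Big\}.$$

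The supremum in (5) is thus at least a universal multiple of $\min\{1,\sqrt{m\epsilon}+mr+s\}$. Some $\epsilon$-aligned model attains at least half of that supremum. ∎
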